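# Learned Scale Regularization in Compound Gaussian Least Squares: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—The compound Gaussian (CG) method of Lyons, Raj, and Cheney factors a signal into a scale vector and a Gaussian vector, estimates both by regularized least squares, and leaves the scale regularizer to be learned. We determine how much such learning can achieve. Suppose that the signal is CG with finite fourth moment, the noise is white Gaussian, and the cost uses the correct covariance up to a scalar and is minimized globally. Then the worst-case ratio between the mean-squared error of the best regularizer and the Bayes error is exactly two. The lower bound uses one explicit sensing matrix, which the regularizer may know. It also covers every learned diagonal or tridiagonal covariance and every penalty that strictly increases with the coefficient magnitudes. On the same example, thresholding followed by one Tikhonov solve is nearly Bayes optimal. With diagonal covariance, no finite ratio is possible if the regularizer must be convex or independent of the sensing matrix.

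**Index Terms**—Inverse problems, compound Gaussian priors, learned regularization, Bayes risk, lower bounds.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\odot$ | Entrywise product. |
| $\lVert\cdot\rVert$ | Euclidean norm, or spectral norm of a matrix. |
| $A_z$ | The matrix $A\,\mathrm{Diag}(z)$. |
| $B^+$ | Pseudoinverse of $B$. |
| $g$, $\beta$ | Standard normal density, and $\beta=2g(0)=\sqrt{2/\pi}$. |

## I. Introduction

Regularizers for linear inverse problems are increasingly learned from data. A learning method fixes the form of the reconstruction and trains the parts left open. The fixed form can impose an error that no amount of training removes.

Lyons, Raj, and Cheney [1] base this form on the compound Gaussian (CG) prior. Their generalized compound Gaussian least squares (G-CG-LS) cost contains a quadratic penalty on a Gaussian variable and a free regularizer on a scale variable. They prove convergence of block coordinate descent to a set of stationary points and unroll the iteration into a network, DR-CG-Net. Generalization bounds followed in [2]. Neither work bounds the distance between the best regularizer and the optimal estimator.

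Without a restriction on the form, there need be no gap. Gribonval [3] and Gribonval and Machart [4] show, under mild conditions, that the posterior mean minimizes a penalized least squares cost whose penalty may depend on the sensing matrix. Gaps between maximum a posteriori (MAP) estimates and posterior means are studied in [5], [6]. Lower bounds for whole classes of penalties are known for local minima with separable penalties [7], for convex penalties under random designs [8], [9], and for a penalty shared between two noise levels [10]. To our knowledge, no earlier lower bound covers global minimizers with an arbitrary nonconvex, nonseparable scale regularizer tailored to one problem.

### A. Contributions

This paper finds the exact worst-case price of the G-CG-LS form. For global minimizers of the cost, we:

1. Construct CG problems on which every scale regularizer, with any diagonal or tridiagonal covariance, has almost twice the Bayes error. This is the main result.
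2. Show that some smooth regularizer stays below twice the Bayes error for every nonzero CG prior with finite fourth moment.
3. Deduce that choosing the scale by a free mapping, as unrolled networks do, can gain up to a factor of two (3 dB) over the best regularizer, and no more.
4. Show, for diagonal covariance, that convex regularizers and regularizers independent of the sensing matrix admit no finite factor, and that even free mappings can miss the Bayes error.

The upper bound in item 2 combines known ideas: the log-determinant penalty of sparse Bayesian learning [11], [12], sampling by perturbed optimization [13], [14], and the factor two for posterior sampling [15]. The main new point is that this factor cannot be lowered.

## II. Background

### A. Compound Gaussian Model

An *instance* is a model

$$y=Ac+\sigma\xi,\qquad c=z\odot u,$$

with $A\in\mathbb R^{m\times n}$ and $\sigma>0$. The vectors $z\in[0,\infty)^n$, $u\sim\mathcal N(0,\Sigma_u)$, and $\xi\sim\mathcal N(0,I)$ are independent. We assume that $\Sigma_u$ is positive definite, $\mathbb E\|z\|^4<\infty$, and $z$ is not almost surely zero.

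Estimators are measurable functions of $y$, and the risk of $\hat c$ is $\mathcal E(\hat c)=\mathbb E\|\hat c(y)-c\|^2$. The Bayes error $\mathcal E^*$ is the risk of the posterior mean $\mu(y)=\mathbb E[c\mid y]$. Thus

$$\mathcal E(\hat c)=\mathcal E^*+\mathbb E\|\hat c(y)-\mu(y)\|^2.\tag{1}$$

### B. Regularized and Unrolled Estimators

Let $P$ be positive definite, and let $\mathcal R:[0,\infty)^n\to\mathbb R\cup\{\infty\}$ be finite somewhere. The cost in [1] is

$$F_y(u,z)=\tfrac12\|y-A(z\odot u)\|^2+\tfrac12u^TP^{-1}u+\mathcal R(z).\tag{2}$$

For fixed $z$, its minimizer and minimum are

$$\mathcal T_y(z)=PA_z^T(I+A_zPA_z^T)^{-1}y,\qquad \tfrac12y^T(I+A_zPA_z^T)^{-1}y+\mathcal R(z).\tag{3}$$

**Definition 1.** A *G-CG-LS estimator* returns, for every $y$, the product $z\odot u$ for some global minimizer $(u,z)$ of $F_y$. A *scale-map estimator* returns $z(y)\odot\mathcal T_y(z(y))$ for an arbitrary measurable map $z(y)\ge0$.

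The first is the estimate that the iteration in [1] is designed to compute. The second class contains the output of DR-CG-Net before its optional refinement block, for any depth and weights, when the Tikhonov solves are exact.

G-CG-LS is defined in [1] with $P\propto\Sigma_u$. The network learns $P$, which is a scaled identity or tridiagonal in the reported experiments. The convergence theory assumes that $\mathcal R$ is bounded below and coercive $(\mathcal A1)$, and either convex $(\mathcal A2)$ or twice continuously differentiable $(\mathcal A3)$.

## III. Limits of G-CG-LS

**Theorem 1.** For every $\varepsilon\in(0,1)$ there are an instance with $\Sigma_u=I$ and a scale-map estimator $\tilde c$ with $P=\sigma^{-2}I$ such that

$$\mathcal E(\hat c)\ \ge\ (2-\varepsilon)\,\mathcal E(\tilde c)\ \ge\ (2-\varepsilon)\,\mathcal E^*$$

for each of the following estimators $\hat c$:

1. every G-CG-LS estimator with diagonal or tridiagonal $P$ and arbitrary $\mathcal R$;
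2. every estimator that globally minimizes $\frac12\|y-Ax\|^2+\varphi(|x_1|,\dots,|x_n|)$ over $x$, where $\varphi$ is real-valued and strictly increasing in each argument.

The scale vector can be taken binary with at most three nonzero entries. Alternatively, it can have a smooth, compactly supported density on $(0,\infty)^n$.

Here $P$, $\mathcal R$, and $\varphi$ may depend on the prior, on $A$, and on $\sigma$.

### A. The Hard Instance

Fix an integer $q\ge3$ and numbers $0<\delta<1/8$ and $0<\sigma<1$. Let $e_0,\dots,e_q$ be the standard basis of the measurement space. The columns of $A$ form two kinds of blocks.

- For $1\le j\le q$, *pair block* $j$ has the two columns $(e_0\pm e_j)/\sqrt2$.
- For $1\le j<k\le q$, *guard block* $jk$ is
$$B_{jk}=\delta\,[\,e_0,\ \ e_0+\delta e_j,\ \ e_0+\delta e_k\,].$$
Its range is $G_{jk}=\mathrm{span}(e_0,e_j,e_k)$.

With probability $1-\sqrt\sigma$, the vector $z$ is the indicator of a uniformly random pair block. Otherwise it is the indicator of a uniformly random guard block. We call that block *active*, and we take $\Sigma_u=I$.

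The planes spanned by the pair blocks all contain $e_0$. For small $\sigma$, most of the Bayes error comes from data near that line, where the active pair cannot be identified. A good estimator hedges on such data, by spreading its output over many pairs or by returning zero. It then pays about $\|c\|^2$. An estimator that commits to a wrong pair pays about $2\|c\|^2$.

The guards prevent hedging. They add almost nothing to the Bayes error, but occur often enough that a competitive estimator must recover them. We show that a minimizer of (2) that recovers guard $jk$ must fit data near the line closely and cannot share that fit between pairs $j$ and $k$.

### B. A Matching Upper Bound

**Theorem 2.** For every instance, with $P=\sigma^{-2}\Sigma_u$, there is a real-analytic $\mathcal R$ satisfying $(\mathcal A1)$ and $(\mathcal A3)$ for which G-CG-LS estimators exist and all have risk below $2\mathcal E^*$.

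Let $\mathcal E_{\rm reg}$ and $\mathcal E_{\rm map}$ be the infimal risks of G-CG-LS estimators and scale-map estimators, respectively, with $P\propto\Sigma_u$. Theorem 2 gives $\mathcal E_{\rm reg}<2\mathcal E^*\le2\mathcal E_{\rm map}$. Together with Theorem 1, this proves the following.

**Corollary 3.** Over all instances,

$$\sup\frac{\mathcal E_{\rm reg}}{\mathcal E^*}=\sup\frac{\mathcal E_{\rm reg}}{\mathcal E_{\rm map}}=2.$$

Theorem 1 is proved in Appendices A–D and Theorem 2 in Appendix E.

## IV. Restricted Regularizers and Unrolled Networks

The regularizer constructed for Theorem 2 is in general nonconvex and depends on $A$. A four-dimensional example shows that both features are needed.

Let $z$ equal $(1,1,0,0)$ or $(0,0,1,1)$ with equal probability, and let $\Sigma_u=I$. For $0<\delta\le1/200$, put $\sigma=\delta^2$, $\gamma=\sqrt{1-\delta^2}$, and

$$U=\begin{bmatrix}\gamma&\gamma\\ \delta&-\delta\end{bmatrix},\qquad W=\begin{bmatrix}\delta&-\delta\\ \gamma&\gamma\end{bmatrix},$$

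$$A_0=[\,U\ \ W\,],\qquad A_1=[\,U\ \ I\,],\qquad A_2=[\,I\ \ U\,].$$

**Proposition 4.** For each of these matrices, $\mathcal E^*\to0$ as $\delta\to0$. However, there is an absolute constant $\kappa>0$ such that, for every diagonal $P$:

1. if $\mathcal R$ is convex, every G-CG-LS estimator for $A_0$ has risk at least $\kappa$;
2. if G-CG-LS estimators for $A_1$ and $A_2$ use the same $P$ and $\mathcal R$, one of them has risk at least $\kappa$.

All columns have unit norm, and $A_2$ is a column permutation of $A_1$. Normalizing the columns, or tuning the regularizer to the singular values and noise level, therefore does not avoid item 2.

Free scale maps also have a limitation.

**Proposition 5.** For $A_0$, the infimal risk over all scale-map estimators with diagonal $P$ is strictly greater than $\mathcal E^*$.

Hence, with diagonal covariance and exact Tikhonov solves, DR-CG-Net without its refinement block cannot always approach the Bayes error, even on exactly CG signals. Both propositions are proved in Appendix F.

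## V. Conclusion and Future Work

With matched covariance and global minimization, a suitable scale regularizer always brings G-CG-LS within a factor of two of the Bayes error, and no smaller factor holds in general. Theorem 2 is an existence statement. It does not make the regularizer easy to learn or the cost easy to minimize. Theorem 1 does not cover other stationary points, and its example uses dependent scales and weak noise.

Three questions remain. Can a full, deliberately mismatched $P$ lower the factor? What is the factor for independent scales? What is the supremum of $\mathcal E_{\rm map}/\mathcal E^*$? Our results place the last quantity in $(1,2]$.

## VI. Appendix

### A. Monotone Estimators

The lower bound uses only two properties of an estimator. Write $x\prec x'$ if $|x_i|\le|x_i'|$ for all $i$, with strict inequality for some $i$.

**Definition 2.** An estimator $\hat c$ is *monotone* if some function $V:\mathbb R^m\to\mathbb R$ satisfies, for all $y$,

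$$\tfrac12\|y-A\hat c(y)\|^2\le V(y)\le\tfrac12\|y\|^2,\tag{4}$$

$$x\prec\hat c(y)\ \Longrightarrow\ V\big(y+A(x-\hat c(y))\big)<V(y).\tag{5}$$

**Lemma 1.** G-CG-LS estimators with diagonal $P$ are monotone. So are the estimators in item 2 of Theorem 1.

*Proof.* Since $F_0$ has a minimizer, $\mathcal R$ attains its minimum. Put $V(y)=\min F_y-\min\mathcal R$. The first inequality in (4) is immediate, and the second follows by taking $u=0$.

Let $(u,z)$ be the minimizer giving $\hat c=\hat c(y)$, and let $x\prec\hat c$. Keep $z$, and multiply $u_i$ by $x_i/\hat c_i$ whenever $\hat c_i\ne0$. The new product is $x$. At the data $y+A(x-\hat c)$, its residual is still $y-A\hat c$. The term $\mathcal R(z)$ is unchanged, and $u^TP^{-1}u$ strictly decreases because $P$ is diagonal. This proves (5).

For item 2, let $V$ be the minimum cost minus $\varphi(0)$, and use the competitors $0$ and $x$ in the same way. ∎

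### B. Guards Force a Single Pair

Consider the matrix of Section III-A. For $x\in\mathbb R^n$, let $x_j^\pm$ be its entries in pair block $j$, and set

$$t_j(x)=\frac{x_j^++x_j^-}{\sqrt2},\qquad s_j(x)=\frac{x_j^+-x_j^-}{\sqrt2}.$$

This is an orthogonal change of coordinates. Let $x_{jk}\in\mathbb R^3$ denote the entries in guard block $jk$. Let $x_G$ and $A_G$ collect all guard entries and guard columns. Then

$$Ax=\sum_{j=1}^q\big(t_j(x)e_0+s_j(x)e_j\big)+A_Gx_G,\qquad\|A_G\|\le2q\delta.\tag{6}$$

Fix $T\ge2$ and put $b=(T/\delta)(-2,1,1)$. The entries of $b$ are large, while $B_{jk}b=T\delta(e_j+e_k)$ is small. In Lemmas 2 and 3, the constants $C,C_1,C_2,\dots$ depend only on $q$ and $T$.

**Lemma 2.** Let $\hat c$ be monotone. Let $y$ satisfy $|y_0|\le T$ and $|y_l|\le\delta^2$ for $l\ge1$. Suppose that for every $j<k$ there is $y^{jk}\in y+G_{jk}$ with

$$\|B_{jk}^+y^{jk}-b\|\le1,\qquad\|\hat c_{jk}(y^{jk})-b\|\le2.\tag{7}$$

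Let $J(y)$ be the first index maximizing $|t_l(\hat c(y))|$. Then either $\|\hat c(y)\|>3T$, or

$$|t_{J(y)}(\hat c(y))-y_0|\le C\delta\quad\text{and}\quad|t_l(\hat c(y))|\le C\delta\ \text{ for all }l\ne J(y).$$

*Proof.* We first compare $y$ with $y'=y^{jk}$. Write $B=B_{jk}$ and $c'=\hat c(y')$. Form $x'$ from $c'$ by adding $B^+(y-y')$ in guard block $jk$. Since $y-y'\in G_{jk}$, we have $A(x'-c')=y-y'$.

By (7), $x'_{jk}$ lies within distance 3 of

$$B^+y=\Big(\frac{y_0}{\delta}-\frac{y_j+y_k}{\delta^2},\ \frac{y_j}{\delta^2},\ \frac{y_k}{\delta^2}\Big).$$

The magnitudes of its entries are therefore at most $T/\delta+5$, $4$, and $4$. Those of $c'_{jk}$ are at least $2T/\delta-2$, $T/\delta-2$, and $T/\delta-2$. As $T/\delta>16$, we have $x'\prec c'$. Thus (5) gives

$$V(y)<V(y^{jk})\quad\text{for all }j<k.\tag{8}$$

The component of $y^{jk}$ in $G_{jk}$ has norm at most $\|Bb\|+\|B\|\le(\sqrt2T+3)\delta$. Its other entries equal those of $y$. Hence $\|y^{jk}\|\le C_1\delta$, and (4) and (8) yield $\|y-A\hat c(y)\|\le C_1\delta$.

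Now write $\hat c=\hat c(y)$ and suppose $\|\hat c\|\le3T$. By (6),

$$|s_l(\hat c)|\le C_2\delta\ \text{ for all }l,\qquad\Big|\sum_lt_l(\hat c)-y_0\Big|\le C_2\delta.\tag{9}$$

Fix $j<k$, put $y'=y^{jk}$, and define $x$ as follows. Set $x_G=\hat c_G$. For $l\notin\{j,k\}$, if $\hat c_l^+$ and $\hat c_l^-$ have the same sign, subtract the one of smaller magnitude from both. Otherwise leave them unchanged. In either case no magnitude increases, $s_l(x)=s_l(\hat c)$, and $|t_l(x)|\le|s_l(\hat c)|$. On blocks $j$ and $k$, set

$$s_j(x)=s_j(\hat c)+y'_j-y_j,\qquad s_k(x)=s_k(\hat c)+y'_k-y_k,$$

$$t_k(x)=0,\qquad t_j(x)=\sum_lt_l(\hat c)-y_0+y'_0-\sum_{l\ne j,k}t_l(x).$$

Then $A(x-\hat c)=y'-y$ by (6). By (9), the four entries of $x$ in blocks $j$ and $k$ have magnitude at most $C_3\delta$.

Suppose that both $|t_j(\hat c)|$ and $|t_k(\hat c)|$ exceed $(\sqrt2C_3+C_2)\delta$. Then the same four entries of $\hat c$ have magnitude above $C_3\delta$, so $x\prec\hat c$. By (5), $V(y')<V(y)$, which contradicts (8). At most one $|t_l(\hat c)|$ therefore exceeds this threshold, and (9) completes the proof. ∎

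### C. Risk Bounds

Put $\tau=\sqrt{2\log q}$, and define the truncated risk

$$\mathcal E_T(\hat c)=\mathbb E\min\{\|\hat c(y)-c\|^2,\,2T^2\}\le\mathcal E(\hat c).$$

**Lemma 3.** Fix $q,T,\delta$ and $2\le h<\tau$. Let $\sigma\to0$ along a sequence. For each $\sigma$ let $\hat c$ be a monotone estimator, and suppose that $\mathcal E_T(\hat c)=O(\sigma)$. Then

$$\liminf\frac{\mathcal E_T(\hat c)}{\sigma}\ge2\beta(\tau-h)\big(1-2e^{-h^2/2}\big)\,\Lambda,\qquad \Lambda=\int_{|t|\le T-1}(|t|-C\delta)_+^2\,g(t)\,dt.$$

*Proof.* *Step 1: the points in (7) usually exist.* Condition on guard $jk$ being active, and let

$$\Omega=\{\|c_{jk}-b\|\le\tfrac12,\ \ \|B_{jk}^+\xi\|\le\tfrac12\}.$$

Its probability is a number $p_0>0$ that does not depend on $\sigma$. The event is independent of $\nu=(\xi_l)_{l\notin\{0,j,k\}}$.

Let $\mathcal S_{jk}$ be the set of values of $\nu$ for which $\Omega\cap\{\|\hat c-c\|\le1\}$ has conditional probability zero. This set is measurable by Fubini's theorem, and

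$$\mathcal E_T(\hat c)\ge\sqrt\sigma\,\binom q2^{-1}p_0\,\Pr(\nu\in\mathcal S_{jk}).$$

So $\mathcal S_{jk}$ has standard Gaussian measure $O(\sqrt\sigma)$.

If $\nu\notin\mathcal S_{jk}$, some outcome in $\Omega$ with this $\nu$ has error at most 1. Its data $y'$ equal $\sigma\nu$ outside the coordinates $0,j,k$. They also satisfy (7), because $B_{jk}^+y'=c_{jk}+\sigma B_{jk}^+\xi$.

Let $\mathcal S$ be the set of $w\in\mathbb R^q$ such that $(w_l)_{l\ne j,k}\in\mathcal S_{jk}$ for some $j<k$. Its standard Gaussian measure tends to zero. All the points required in Lemma 2 exist whenever $(y_1,\dots,y_q)/\sigma\notin\mathcal S$.

*Step 2: a wrong pair doubles the loss.* Fix $|t|\le T-1$ and $|v|\le\tau-h$. Let $\mathbb P_j$ be the law of the data given that pair $j$ is active with $t_j(c)=t$ and $s_j(c)=\sigma v$. Under $\mathbb P_j$, we have $y_0=t+\sigma\xi_0$, and $w=(y_1,\dots,y_q)/\sigma$ is an independent standard Gaussian vector shifted by $v$ in coordinate $j$.

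The law of $w$ does not depend on $\sigma$ and is absolutely continuous with respect to the standard Gaussian law. So with probability tending to one, the hypotheses of Lemma 2 hold and $|y_0-t|\le\delta$.

On this event, if $J(y)\ne j$, the truncated loss is at least $2(|t|-C\delta)_+^2$ after enlarging $C$. Indeed, $\|c\|\le T$ for small $\sigma$, so the first alternative of Lemma 2 gives truncated loss $2T^2$. In the second alternative, the coordinates $t_j$ and $t_{J(y)}$ each have error at least $|t|-C\delta$.

*Step 3: the chosen pair is usually wrong.* Let $\mathbb P_0$ be the data law with the same $t$ and with $v=0$. Then $d\mathbb P_j/d\mathbb P_0=\exp(vw_j-v^2/2)$. The event $vw_j>v^2+|v|h$ has $\mathbb P_j$-probability at most $e^{-h^2/2}$. Outside it, the density is at most

$$\exp\big(\tfrac12(|v|+h)^2-\tfrac12h^2\big)\le q\,e^{-h^2/2}.$$

Since $\sum_j\mathbb P_0(J=j)=1$, it follows that

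$$\frac1q\sum_{j=1}^q\mathbb P_j(J=j)\le2e^{-h^2/2}.$$

Given that pair $j$ is active, $(t,v)$ has density $\sigma g(t)g(\sigma v)$. Average over $j$, integrate over $|t|\le T-1$ and $|v|\le\tau-h$, and apply Fatou's lemma. The integral over $v$ contributes $\beta(\tau-h)$, which gives the claim. ∎

We next define $\tilde c$. It uses $P=\sigma^{-2}I$ and the following scale map.

- If at least two of $|y_1|,\dots,|y_q|$ exceed $\sigma^{3/4}$, return the indicator of the guard block indexed by the largest two.
- Otherwise, if the largest exceeds $\sigma\tau$, return the indicator of its pair block.
- Otherwise, return zero.

**Lemma 4.** For fixed $q$ and $\delta$, $\ \limsup_{\sigma\to0}\mathcal E(\tilde c)/\sigma\le\beta(\tau+2)$.

*Proof.* Every block has full column rank. Hence $\|\tilde c(y)\|=O(\|y\|)$, and every moment of the loss is bounded uniformly in $\sigma$.

When the active block is selected, $\tilde c=\mathbb E[c\mid y,z]$. The risk of this conditional mean is at most that of least squares on the active block, which is $O(\sigma^2)$.

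Suppose guard $jk$ is active. A wrong selection requires $\min(|y_j|,|y_k|)\le\sigma^{3/4}$, or $|\xi_l|>\sigma^{-1/4}$ for some $l$. This has probability $O(\sigma^{3/4})$, because $y_j$ and $y_k$ have variance at least $\delta^4$. By Hölder's inequality, the contribution to the risk is $\sqrt\sigma\cdot O(\sigma^{9/16})=o(\sigma)$.

Suppose pair $j$ is active. Put $t=t_j(c)$, $s=s_j(c)$, and $M=\max_{l\notin\{0,j\}}|\xi_l|$. Selecting a guard requires $M>\sigma^{-1/4}$ and contributes $o(\sigma)$. Since $\Pr(|y_j|\le a)\le\beta a$ and $y_j$ is independent of $M$, the other errors are bounded as follows.

- Selecting zero requires $|y_j|\le\sigma\tau$, which has probability at most $\beta\sigma\tau$. The loss is $t^2+s^2$.
- Selecting a wrong pair requires $M>\tau$ and $|y_j|\le\sigma M$. This has probability at most
$$\beta\sigma\,\mathbb E[M\mathbf 1_{M>\tau}]\le\beta\sigma\cdot2q\,g(\tau)=\beta^2\sigma.$$
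The loss is at most $t^2+y_0^2+s^2+\sigma^2M^2$.

On both events $|s|\le\sigma(\tau+M+|\xi_j|)$, so the terms $s^2$ and $\sigma^2M^2$ contribute $O(\sigma^2)$. Both events are independent of $(t,y_0)$, and $\mathbb Et^2=1$, $\mathbb Ey_0^2=1+\sigma^2$. Thus $\mathcal E(\tilde c)\le\beta\sigma(\tau+2\beta)+o(\sigma)$. Since $\beta<1$, the claim follows. ∎

### D. Theorem 1 Details

*Proof of Theorem 1.* Choose $h$ large, then $q$ large, then $T$ large, and finally $\delta$ small, so that

$$2\big(1-2e^{-h^2/2}\big)\frac{\tau-h}{\tau+2}\,\Lambda>2-\frac\varepsilon2.$$

For all sufficiently small $\sigma$, every monotone estimator then satisfies

$$\mathcal E_T(\hat c)\ge(2-\varepsilon/2)\,\mathcal E(\tilde c).\tag{10}$$

Otherwise there would be a sequence of counterexamples with $\sigma\to0$. By Lemma 4 they would have $\mathcal E_T=O(\sigma)$, and Lemmas 3 and 4 would contradict the choice of parameters. Fix such a $\sigma$. By Lemma 1, this settles item 2 and the diagonal case of item 1.

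For tridiagonal $P$, insert a coordinate with zero column and zero scale between every two consecutive coordinates. The risk of $\tilde c$ is unchanged. The principal submatrix $P_0$ of $P$ on the original coordinates is diagonal. Minimizing $u^TP^{-1}u$ over the inserted entries leaves $u_0^TP_0^{-1}u_0$, where $u_0$ contains the original entries. Take also the infimum of $\mathcal R$ over the inserted entries of $z$.

The original coordinates of $\hat c$ therefore form a G-CG-LS estimator with diagonal covariance, and (10) applies. In item 2, the original coordinates still satisfy (4) and (5), so (10) applies there as well.

To obtain a scale density, replace $z$ by $z+\eta\zeta$, where $\zeta$ is independent with a smooth, compactly supported density on $(0,1)^n$. The signal becomes $c+\eta\,\zeta\odot u$. Given $(z,\zeta,u)$, the two data laws differ in total variation by at most $\eta\|A(\zeta\odot u)\|/\sigma$. The truncated loss is bounded and Lipschitz in $c$, so $\mathcal E_T$ changes by $O(\eta)$, uniformly over all estimators.

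The map $\tilde c$ is continuous almost everywhere and has linear growth. Its risk thus converges to its former, positive value as $\eta\to0$. For small $\eta$, (10) holds with $\varepsilon$ in place of $\varepsilon/2$. ∎

### E. Theorem 2 Details

*Proof of Theorem 2.* Put $\Sigma_z=\sigma^2I+A_z\Sigma_uA_z^T$, and let $p(y\mid z)$ be the density of $\mathcal N(0,\Sigma_z)$. By (3),

$$v_z(y):=z\odot\mathcal T_y(z)=\mathbb E[c\mid y,z],\qquad\min_uF_y(u,z)=H_y(z)+\mathcal R(z),$$

where $H_y(z)=\frac{\sigma^2}{2}y^T\Sigma_z^{-1}y\in[0,\frac12\|y\|^2]$. Every matrix $X$ satisfies $\|X^T(\sigma^2I+XX^T)^{-1}\|\le1/(2\sigma)$. Taking $X=A_z\Sigma_u^{1/2}$ gives a constant $K$ with

$$\|v_z(y)\|\le K\|z\|\|y\|.\tag{11}$$

Let $\mathcal E^\circ=\mathbb E\|c-v_z(y)\|^2$. It is positive, because the covariance of $u$ given $(y,z)$ is positive definite and $z$ is not almost surely zero.

*Step 1: sample the scale.* Let $\pi_L$ be the law of $z$ conditioned on $\|z\|\le L$, an event of probability $\alpha_L$. Let $\mathcal E_L^*$ and $\mathcal E_L^\circ$ be the two errors under this law. Consider the randomized estimator $v_{z'}(y)$, where $z'$ is drawn from the law proportional to $p(y\mid z')\,\pi_L(dz')$.

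Conditioned on $\|z\|\le L$, the scales $z$ and $z'$ are independent and identically distributed given $y$. The conditional risk is therefore $\mathcal E_L^\circ+2(\mathcal E_L^*-\mathcal E_L^\circ)$. Moreover, $\alpha_L\mathcal E_L^*\le\mathcal E^*$ and $\alpha_L\mathcal E_L^\circ\to\mathcal E^\circ$ as $L\to\infty$.

By (11), the event $\|z\|>L$ contributes at most a constant times $\mathbb E[(1+\|z\|^2)^2\mathbf 1_{\|z\|>L}]$, which tends to zero. We can thus fix $L$ so that the total risk is below $2\mathcal E^*$.

*Step 2: replace sampling by minimization.* Independently draw $z_1,\dots,z_N$ from $\pi_L$ and unit exponential variables $E_1,\dots,E_N$. Put

$$\rho_i=\sigma^2\big(\log E_i+\tfrac12\log\det\Sigma_{z_i}\big).$$

Up to a constant, $H_y(z_i)+\rho_i$ equals $\sigma^2\log(E_i/p(y\mid z_i))$. For each $y$, the minimizing index $I(y)$ is almost surely unique. Given the $z_l$, it equals $i$ with probability $p(y\mid z_i)/\sum_lp(y\mid z_l)$.

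By the law of large numbers and dominated convergence using (11), the average risk of $v_{z_{I(y)}}(y)$ tends to the risk in Step 1. For large $N$, Fubini's theorem lets us fix the $z_i$ and $\rho_i$ so that the risk is below $2\mathcal E^*$ and $I(y)$ is unique for almost every $y$.

*Step 3: smooth the regularizer.* For $k\ge1$, define

$$\mathcal R_k(z)=-\frac1k\log\sum_{i=1}^N\exp\big(-k\rho_i-k^2\|z-z_i\|^2\big).$$

This function is real-analytic and lies below $\min_i(\rho_i+k\|z-z_i\|^2)$ by at most $(\log N)/k$. It satisfies $(\mathcal A1)$ and $(\mathcal A3)$. The function $H_y+\mathcal R_k$ is jointly continuous and coercive in $z$, so minimizers exist and can be selected measurably.

Any minimizer $\hat z$ satisfies, for some $i$,

$$H_y(\hat z)+\rho_i+k\|\hat z-z_i\|^2\le\min_l\big(H_y(z_l)+\rho_l\big)+\frac{\log N}{k}.$$

Hence $\|\hat z\|=O(1+\|y\|)$ uniformly in $k$, and $\hat z\to z_{I(y)}$ as $k\to\infty$ whenever $I(y)$ is unique.

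By (11), the losses are dominated by a multiple of $\|c\|^2+(1+\|y\|)^4$, which is integrable. For every sequence of measurable selections, the risks therefore converge to the risk in Step 2. So for large $k$, all selections have risk below $2\mathcal E^*$. ∎

### F. Proposition 4 and Proposition 5 Details

*Proof of Proposition 4.* Each matrix has exactly one block equal to $U$. If that block is active, $y_2$ has variance $O(\delta^2)$. Otherwise its variance is at least 1. The test $|y_2|\le\sqrt\delta$ thus identifies the active block with probability tending to one.

Inverting the identified block gives an estimate that converges to $c$ in probability, since $\sigma/\delta\to0$. After projection onto the ball of radius $L$, its risk tends to $\mathbb E(\|c\|-L)_+^2$. Letting $L\to\infty$ shows that $\mathcal E^*\to0$.

Let $\kappa$ be the probability that the first block is active, $\|(c_1,c_2)-(3,-3)\|\le1/10$, and $\|\xi\|\le1$. On this event, under $A_0$ or $A_1$,

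$$\|y\|\le\sqrt2/10+6\delta+\delta^2<1/5.$$

The same holds for the second block under $A_0$ or $A_2$.

Suppose item 1 or item 2 fails. Then each of these two events contains an outcome with error below 1. We obtain data $y,y'$ of norm below $1/5$, with minimizers $(u,z)$ and $(u',z')$ such that

$$|z_1u_1|,\ |z_2u_2|,\ |z_3'u_3'|,\ |z_4'u_4'|>1.$$

Write $d_i=P_{ii}z_i^2$ and $d_i'=P_{ii}z_i'^2$.

For item 1, put $S=1/d_1+1/d_3'$. The two minimum costs sum to at least $S/2+\mathcal R(z)+\mathcal R(z')$. Columns 1 and 3 of $A_0$ form a matrix with least singular value $\gamma-\delta>4/5$. They fit each of $y$ and $y'$ exactly with coefficients of magnitude at most $1/4$.

With the scale $\bar z=(z+z')/2$, each of these fits costs at most $S/8+\mathcal R(\bar z)$. By convexity, the two costs sum to at most $S/4+\mathcal R(z)+\mathcal R(z')$. This contradicts minimality.

For item 2, put $S=1/d_1+1/d_2+1/d_3'+1/d_4'$. The minimum costs for $(A_1,y)$ and $(A_2,y')$ sum to at least $S/2+\mathcal R(z)+\mathcal R(z')$. Fit $y$ by the signal $(0,0,y_1,y_2)$ with scale $z'$, and fit $y'$ by $(y_1',y_2',0,0)$ with scale $z$. These costs sum to at most $S/50+\mathcal R(z)+\mathcal R(z')$, again a contradiction. ∎

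*Proof of Proposition 5.* By (3), every output has the form $\hat c=\mathrm{Diag}(d)A_0^Tr$ with $d\ge0$ and $r\in\mathbb R^2$. Therefore

$$\hat c_1\hat c_2=d_1d_2(\gamma^2r_1^2-\delta^2r_2^2),\qquad\hat c_3\hat c_4=d_3d_4(\gamma^2r_2^2-\delta^2r_1^2).$$

Since $\gamma>\delta$, these products cannot both be negative. All outputs thus lie in the closed set $\mathcal K=\{x:x_1x_2\ge0\text{ or }x_3x_4\ge0\}$.

At $y=(1,1)$, each block of $\mu(y)$ is a positive multiple of the vector with entries

$$\frac{\gamma}{\sigma^2+2\gamma^2}\pm\frac{\delta}{\sigma^2+2\delta^2}.$$

These entries have opposite signs, so $\mu(1,1)\notin\mathcal K$. The function $\mu$ is continuous and $y$ has a positive density. By (1), every scale-map estimator with diagonal $P$ has risk at least $\mathcal E^*+\mathbb E\,\mathrm{dist}(\mu(y),\mathcal K)^2>\mathcal E^*$. ∎
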